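\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\SG}{\mathrm{SG}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\title{Worst-case Bayes factors and local variable selection under misspecification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How much evidence can Bayesian model selection give to a covariate that is conditionally independent of the outcome, when the outcome model is arbitrarily wrong? We answer this question for Gaussian working models with Zellner and Complexity priors, a conservative working variance, and a covariate with sub-Gaussian residuals. Given $n$ observations and any $q$ adjustment columns, the worst-case log Bayes factor has order $K^2\log(nq)$, up to an additive logarithmic term. The index $K$ measures how well the columns approximate the covariate's conditional mean, which the procedure never estimates. Consequently a fixed basis, cut or uncut, gives false positives for some outcomes unless it reproduces that mean. We then show that multi-resolution adjustment makes local variable selection valid. Suppose that covariates are independent across individuals, and that their conditional means combine known features with coefficients that are $s$-H\"older in $d$ coordinates and have summable norms. With suitable prior odds, the family-wise error over all covariates and resolutions vanishes for every regression function and every distribution of additive errors independent of the covariates. Linear local effects of unknown smoothness $\alpha\le1$ are detected at a rate with exponent $\min\{\alpha/(2\alpha+d),s/d\}$, for well-spread fixed coordinates and outcomes with bounded local mean squares. No method attains a better exponent.
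\end{abstract}

\maketitle

\noindent{\it Keywords:} local null testing, Bayesian model selection, model misspecification, confounding, multi-resolution analysis

\bigskip

Suppose that one wishes to learn at which coordinates $z$ a covariate $x_j$ is associated with an outcome $y$, given the remaining covariates. Rossell et al.\ (2024) showed that standard spline models can answer this question badly, because approximation error in one region leaks into the coefficients of other regions. They proposed orthogonal cut bases as a remedy, and proved that Bayesian model selection recovers the zeroes of the Kullback--Leibler optimal parameter. The scientific hypotheses, however, concern the data-generating distribution. We ask when Bayesian model selection respects those hypotheses.

An example shows that the two targets differ, even for cut bases. Let the $x_i$ be independent and binary with $\pr(x_i=1)=m(z_i)$, and let $y_i=m(z_i)+\epsilon_i$ with independent centred errors. The covariate has no effect anywhere. Let $H_b$ be the projection onto the baseline basis in region $b$. By Lemma 1 in Rossell et al.\ (2024), the optimal coefficient of the degree 0 orthogonal cut basis is
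\[
\eta^*_{1b}=\frac{x_b^T(I-H_b)m_b}{x_b^T(I-H_b)x_b}.
\]
The numerator has mean $\|(I-H_b)m_b\|^2$ and standard deviation $O(n^{1/2})$. If $m$ is continuous and outside the span of the basis in that region, and the $z_i$ form a regular grid, this mean has order $n$. Then $\eta_{1b}^*$ stays away from zero. Cutting stops leakage across regions. It does not stop leakage from the baseline into the covariate effect, which arises when the composition of the groups changes with $z$.

We make two main contributions. First, for a Gaussian working model with conservative variance and any collection of adjustment columns, we find the order of the largest log Bayes factor that misspecification can produce (Theorem \ref{thm:null}). It is governed by one index $K$ of the covariate distribution. The covariate must have sub-Gaussian residuals, but the outcome need not be smooth, sparse or additive, its errors may be dependent, and there are no eigenvalue or beta-min conditions. Second, we show that if the conditional means of the covariates vary smoothly in $z$, then letting the adjustment terms choose their own resolutions keeps $K$ under control. The resulting procedure controls false positives for the true local null hypotheses at all resolutions, and detects linear local effects with the optimal exponent (Theorems \ref{thm:local} and \ref{thm:lower}).

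Existing theory for Bayesian selection under misspecification targets the best approximating model (Rossell, 2022; Rossell et al., 2024). Huang et al.\ (2026) obtained consistency for both the regions and the local covariates, assuming a correct piecewise linear model. When the nuisance function is rough, posteriors that ignore the covariate distribution are known to be vulnerable (Robins and Ritov, 1997; Ritov et al., 2014; Hahn et al., 2018). Positive semi-parametric results place regularity conditions on the outcome regression, and often build the covariate's regression into the prior or the likelihood (Bickel and Kleijn, 2012; Ray and van der Vaart, 2020; Walker, 2023). They deliver Gaussian limits, which we do not. To our knowledge, Theorem \ref{thm:null} is the first two-sided bound for a model-averaged Bayes factor that places no structure on the outcome.

The closest frequentist work is Shah and B\"uhlmann (2023). They showed that the $t$-test of conditional independence is valid for an arbitrary outcome if the covariate follows a linear model. In high dimensions they obtained the same property by fitting both regressions with the square-root lasso, when the covariate's regression is sparse. Model-X methods allow an arbitrary outcome by taking the covariate's conditional law as known (Cand\`es et al., 2018; Gr\"unwald et al., 2024). We borrow from these works the device of conditioning on the outcome. Our procedure neither knows nor fits the covariate's regression. Some assumption on the data-generating law is unavoidable (Shah and Peters, 2020).

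The proofs rest on two facts. First, the residual of a Bayesian model average is nearly orthogonal to every small set of columns, whatever the outcome. This plays the role that the lasso's optimality conditions play for Shah and B\"uhlmann (2023). Second, a Bayes factor is an average over the null posterior, and the null posterior does not involve the tested covariate. One can therefore integrate over the covariate one model at a time, and no union bound over models is needed.

Throughout, $\|\cdot\|$ is the Euclidean norm. We write $\xi\sim\SG(\nu^2)$ if $E\exp(h^T\xi)\le\exp(\nu^2\|h\|^2/2)$ for all $h$. This implies $\pr\{h^T\xi>\nu\|h\|(2t)^{1/2}\}\le e^{-t}$. The constant $C$ may change from line to line.

\section{A framework for local null testing}

\subsection{Bayesian model selection and averaging}\label{ssec:model}

We begin with one test. Let $x\in\mathbb R^n$ be the tested column and $W$ an $n\times q$ matrix of adjustment columns, $q\ge2$. For $\gamma\subseteq\{1,\ldots,q\}$, let $H_\gamma$ be the projection onto the span of $W_\gamma$, and $k_\gamma$ its rank. The working model is
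\begin{equation}\label{eq:model}
y\sim N(\theta x+W_\gamma\eta_\gamma,\sigma^2I),\quad
W_\gamma\eta_\gamma\sim N(0,n\sigma^2H_\gamma),\quad
p(\gamma)\propto q^{-c|\gamma|}\binom{q}{|\gamma|}^{-1},
\end{equation}
where $c\ge1$ is fixed. These are Zellner's unit information prior and the Complexity prior of Castillo et al.\ (2015). We compare $\theta=0$ with $\theta\sim N(0,\sigma^2)$, independently of $(\gamma,\eta_\gamma)$.

Put $\kappa=n/(n+1)$, $S_\gamma=I-\kappa H_\gamma$ and $w_\gamma=(n+1)^{-k_\gamma/2}p(\gamma)/p(\emptyset)$. Integrating out $(\gamma,\eta_\gamma)$ gives the Bayes factor in favour of an effect,
\begin{equation}\label{eq:bf}
B=\int L(\theta)\,N(\theta;0,\sigma^2)\,d\theta,\quad
L(\theta)=\frac{Z(y-\theta x)}{Z(y)},\quad
Z(u)=\sum_\gamma w_\gamma e^{-u^TS_\gamma u/(2\sigma^2)}.
\end{equation}

\subsection{Model misspecification and the confounding index}

Let $m\in\mathbb R^n$ be the conditional mean of $x$ given the variables being adjusted for. Let $\ell=\log(nq)$. Fix an effective sample size $N\in[1,n]$, which will serve as a lower bound for $\|x-m\|^2$. For independent observations it is a fixed fraction of $n$.

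\begin{defn}
Let $\cU$ be the set of $u\in\mathbb R^n$ such that $\|u\|^2\le N/\ell$ and $\|H_Au\|^2\le|A|$ for all $A\subseteq\{1,\ldots,q\}$. The confounding index is
\[
K=N^{-1/2}\max_{u\in\cU}m^Tu.
\]
\end{defn}

Up to scale, $\cU$ consists of the signals that no set of columns explains well enough to pay its prior penalty. The index records how strongly such a signal can correlate with the covariate. It does not depend on the outcome.

\begin{prop}\label{prop:K}
Let $H$ be the projection onto all columns of $W$. For any finite collection of sets $A_l$ and vectors $v_l$ in the span of $W_{A_l}$,
\[
\frac{\|m-Hm\|}{\ell^{1/2}}\le K\le\frac{\sum_l|A_l|^{1/2}\|v_l\|}{N^{1/2}}+\frac{\|m-\sum_lv_l\|}{\ell^{1/2}}.
\]
\end{prop}

For example, if $m=Wa$ and the columns have norm $O(N^{1/2})$, then $K=O(\|a\|_1)$. No sparsity of $a$ is required. In contrast, if a fixed basis misses $m$ by a constant in mean square, then $\ell K^2$ is at least of order $n$.

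\subsection{Multi-resolution analysis}\label{ssec:multi}

Now consider covariates $x_i\in\mathbb R^p$ and fixed coordinates $z_i\in[0,1)^d$, $i=1,\ldots,n$. For a region $R$ we write $i\in R$ when $z_i\in R$, and let $n_R$ count these observations. The local null hypothesis for covariate $j$ is
\[
\mathcal H_{jR}:\quad (y_i)_{i\in R}\text{ and }(x_{ij})_{i\in R}\text{ are independent given }(x_{i,-j})_{i\in R}.
\]
It holds if $y_i=f(x_i,z_i)+\epsilon_i$, the function $f$ does not depend on $x_j$ for $z\in R$, and the error vector is independent of the covariates. Here $f$ is otherwise arbitrary, and the errors may be dependent and have no moments.

For each $j$ choose $\bar p\ge p$ features $\phi_{jk}(x_{i,-j})$. The default is the intercept and the other $p-1$ covariates. Let $J=\lceil\log_2n\rceil$. To test covariate $j$ in a dyadic cube $R$, use the adjustment columns with entries
\[
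\phi_{jk}(x_{i,-j})\,g(z_i)\,\mathrm I(z_i\in Q).
\]
Here $k\le\bar p$, $g$ is a monomial of degree at most $\lfloor d/2\rfloor$, and $Q$ is $R$ or a dyadic subcube at most $J$ generations below it. For $d=1$ these are degree 0 cut bases at all resolutions. Counting zero columns, their number $q$ is the same for all $(j,R)$, and $\ell=\log(nq)$ has order $\log(n\bar p)$.

Let $v\in(0,1]$ be a lower bound for the covariates' conditional variances, as in (B1) below. Let $\cR$ contain the dyadic cubes with side $h_R\ge2^{-J}$ and $n_R\ge384\ell/v^2$. The number of tests is $p|\cR|\le q$.

Let $y_R$ be the outcome vector with entries outside $R$ set to zero, and put $N_R=vn_R/2$. For a constant $\tau>1$, set $\sigma_R^2=\tau2^k$, where $k\ge0$ is the smallest integer such that $\|y_R\|^2\le2^kN_R$. Let $B_{jR}$ be the Bayes factor \eqref{eq:bf} for outcome $y_R$, tested column $x_{ij}\mathrm I(z_i\in R)$ and variance $\sigma_R^2$. Under prior odds $e^{-T_R}$, the posterior probability of a local effect is
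\[
\pi_{jR}=\frac{e^{-T_R}B_{jR}}{1+e^{-T_R}B_{jR}}.
\]
We select $(j,R)$ when $\pi_{jR}\ge1/2$. Each covariate has its own working model, in which the others act as adjustment covariates.

\section{Theoretical results}

\subsection{Bayes factors}

We return to the single test of Section \ref{ssec:model}, under the following conditions.

\begin{enumerate}[leftmargin=*,label=(A\arabic*)]
\item $W$, $m$ and $\sigma$ are non-random, and $x=m+r$ with $r\sim\SG(1)$.
\item $\tau>1$ and $D\ge1$ are fixed, and $n\ge n_0$, where $n_0$ depends only on $\tau$.
\end{enumerate}

The bounds hold on the event
\[
\cE=\{\|r\|^2\ge N,\ \|r\|+\|m\|\le DN^{1/2}\},
\]
which says that the covariate retains a fixed share of its variation after adjustment. The entries of $r$ may be dependent, and the unit parameter in (A1) is a choice of scale. Random adjustment variables are handled by conditioning. Under conditional independence one may also condition on $y$, so a null outcome is simply a fixed vector, and $\sigma$ may be computed from it. In Theorems \ref{thm:null} and \ref{thm:power}, $C$ depends only on $(c,\tau,D)$.

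\begin{thm}\label{thm:null}
Assume (A1)--(A2).
\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item Upper bound. For every fixed $y$ with $\|y\|^2\le\sigma^2N/\tau$,
\[
E(B\,\mathrm I_\cE)\le C\exp(C\ell K^2).
\]
\item Lower bound. There is a fixed $f$ with $\|f\|^2\le\sigma^2N/(16\tau)$ that has the following property. Let $y=f+\epsilon$, where $\epsilon\sim\SG(\sigma^2/16)$ is independent of $x$ and may be zero. For any $t>0$, outside an event of probability at most $3e^{-t}$, it holds on $\cE\cap\{\|y\|^2\le\sigma^2N\}$ that
\[
\log B\ge\frac{\ell K^2}{64\tau D^2}-\log N-2t-C.
\]
\item Posterior concentration. Let $y=\theta_0x+y^\circ$, where $|\theta_0|\le\sigma$ and $y^\circ$ is fixed with $\|y^\circ\|^2\le\sigma^2N/\tau$. Under the prior $\theta\sim N(0,\sigma^2)$, for all $\zeta\in(0,1]$,
\[
E\{\pr(|\theta-\theta_0|>\sigma\zeta\mid y,x)\,\mathrm I_\cE\}\le CN\exp(C\ell K^2-N\zeta^2/C).
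\]
\end{enumerate}
\end{thm}

Parts (i) and (ii) give a necessary and sufficient condition. Consider a sequence of problems with $n\to\infty$ and $\pr(\cE)\to1$. There is a constant $a$ such that prior odds $(nq)^{-a}$ make the posterior inclusion probability vanish for all null outcomes in Part (i) \emph{if and only if $K$ is bounded}. Sufficiency follows from Markov's inequality. For necessity, take $\epsilon=0$ and $t=\ell$ in Part (ii).

By Proposition \ref{prop:K}, the condition holds whenever the covariate's regression on standardized columns has bounded $L_1$ norm. It fails for a fixed basis that misses $m$, and then the false evidence can grow exponentially in $n$. Part (iii) gives the rate $(1+K)(\ell/N)^{1/2}$ in a partially linear model, with no regularity of the nuisance function.

The requirement $\sigma^2\ge\tau\|y\|^2/N$ calibrates the working variance to the outcome's total variation. Inflating the variance is a familiar device for model averaging and for misspecified posteriors (Leung and Barron, 2006; Gr\"unwald and van Ommen, 2017).

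Next we consider power. For $y_i=f_i(x_i)+\epsilon_i$, one may think of $\Delta_i$ below as $f_i(x_i)-Ef_i(x_i)$, and of $y^\circ$ as everything else. Then $\delta$ is a lower bound on the absolute average slope.

\begin{thm}\label{thm:power}
Assume (A1)--(A2). Let $y=y^\circ+\Delta$, where $y^\circ$ is fixed with $\|y^\circ\|^2\le\sigma^2N/\tau$, and $\Delta\sim\SG(\nu^2)$ may depend on $x$. Let $\nu,\delta\in(0,\sigma/2]$ and $t>0$. Outside an event of probability at most $4e^{-t}$, it holds on $\cE\cap\{\|y\|^2\le\sigma^2N,\ |r^T\Delta|\ge\delta\|r\|^2\}$ that
\[
\log B\ge\frac N{\sigma^2}\left\{\frac{\delta^2}4-\frac{2(\delta+\nu)^2}\tau\right\}-C\ell K^2-\log N-2t-C.
\]
\end{thm}

\subsection{Local variable selection}

We now study the procedure of Section \ref{ssec:multi}. Fix $0<s\le\lfloor d/2\rfloor+1$; smoother functions are covered by taking the upper endpoint. Let $\|a\|_s$ be the H\"older norm. It bounds the partial derivatives of order at most $\lceil s\rceil-1$, and the H\"older constants with exponent $s-\lceil s\rceil+1$ of the highest ones.

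\begin{enumerate}[leftmargin=*,label=(B\arabic*)]
\item The vectors $x_1,\ldots,x_n$ are independent. Let $m_{ij}=E(x_{ij}\mid x_{i,-j})$. Given $x_{i,-j}$, the residual $x_{ij}-m_{ij}$ is $\SG(1)$ with variance at least $v$.
\item For each $j$, $m_{ij}=\sum_{k\le\bar p}a_{jk}(z_i)\phi_{jk}(x_{i,-j})$ for unknown functions with $\sum_k\|a_{jk}\|_s\le M$. Further, $E\exp\{\phi_{jk}(x_{i,-j})^2/M^2\}\le2$ for all $(i,j,k)$.
\item $T_R\ge C_1\ell\Lambda_R^2$ for a large enough constant $C_1\ge1$, where
\[
\Lambda_R=1+h_R^s\sum_{l=0}^{l_R}2^{l(d/2-s)},\qquad l_R=\lfloor d^{-1}\log_2(N_R/\ell)\rfloor.
\]
\end{enumerate}

These conditions do not involve the outcome or the spacing of the $z_i$. Conditions (B1)--(B2) cover a binary covariate whose success probability is smooth in $z$ and bounded away from 0 and 1. After scaling, they also cover $p\gg n$ Gaussian covariates with bounded means and variances, provided that the conditional variances are bounded below and that the coefficients of each covariate's regression on the others have summable H\"older norms.

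When $s>d/2$, $\Lambda_R$ is bounded, so (B3) only asks for prior odds that are polynomially small in $n\bar p$. In that case any $T_R$ with $\min_R T_R/\ell\to\infty$ eventually satisfies (B3), without knowledge of $(s,M)$. Below, constants depend only on $(c,\tau,d,s,v,M)$.

\begin{thm}\label{thm:local}
Assume (B1)--(B3) and $n\ge n_0$.
\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item False positives. Let $\mathcal N$ be the set of pairs $(j,R)$ with $R\in\cR$ for which $\mathcal H_{jR}$ is true. For every $\tau>1$ and every conditional distribution of the outcomes given the covariates,
\[
E\min\Big\{1,\sum_{(j,R)\in\mathcal N}\pi_{jR}\Big\}\le\frac4{nq}.
\]
In particular, the family-wise error rate is at most $8/(nq)$.

\item Power. Let $\tau=288$. Call $(j,R)$ detectable if $R\in\cR$ and
\begin{equation}\label{eq:alt}
y_i=\beta_j(z_i)x_{ij}+\tilde y_i\quad(i\in R),
\end{equation}
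where $\tilde y$ satisfies $\mathcal H_{jR}$, and the values $\beta_j(z_i)$, $i\in R$, all lie in $[\delta,2\delta]$ or all lie in $[-2\delta,-\delta]$ for some $\delta\ge C_2(T_R/n_R)^{1/2}$. For $C_2$ large enough, with probability at least $1-C/(nq)$, every detectable pair with $\|y_R\|^2\le M^2n_R$ has $\pi_{jR}\ge1-1/(nq)$.

\item Detection rate. Let $\tau=288$, $T_R=C_1\ell\Lambda_R^2$ and $\ell/n\to0$. Let $\alpha\in(0,1]$, and let $h$ be the largest dyadic length not exceeding $(\ell/n)^{1/(2\alpha+d)}$. Suppose that \eqref{eq:alt} holds in a dyadic cube $R$ of side $h$ with $n_R\ge nh^d/M$, that $\tilde y$ satisfies $\mathcal H_{jR}$, and that $|\beta_j(z)-\beta_j(z')|\le M\|z-z'\|^\alpha$. For $n$ and $C_3$ large enough, $(j,R)$ is detectable if some $z\in R$ has
\[
|\beta_j(z)|\ge C_3\,\varepsilon_n,\qquad\varepsilon_n=(\ell/n)^{\min\{\alpha/(2\alpha+d),\,s/d\}}.
\]
\end{enumerate}
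\end{thm}

The term $\tilde y$ in \eqref{eq:alt} contains the errors, the baseline and the effects of all other covariates, which may be dense, discontinuous or non-additive. The procedure does not use $\alpha$.

Part (i) also protects model averaging over resolutions. Place any prior on partitions into dyadic cubes, with independent working models across cubes, and allow effects of covariate $j$ in the cubes of $\cR$. Given the partition, the inclusion probability in $R$ is $\pi_{jR}$. Hence the posterior probability of any false local effect is at most $\min\{1,\sum_{\mathcal N}\pi_{jR}\}$, whatever weights the partitions receive.

\subsection{Optimality}

Take $p=1$, and let the $z_i$ be the centres of $n$ equal cubes that partition $[0,1)^d$. Let $\mathcal P_0$ be the following class of null distributions. The $x_i\in\{-1,1\}$ are independent with means $m(z_i)$, where $\|m\|_s\le1$ and $|m|\le1/2$. The outcome is $y_i=f(z_i)+\epsilon_i$, where $f$ is any continuous function and the errors are independent standard Gaussian, independent of $x$. Conditions (B1)--(B2) hold on $\mathcal P_0$ with $v=3/4$ and $M=2$.

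\begin{thm}\label{thm:lower}
Fix $\alpha\in(0,1]$. There is $c_0=c_0(d,s,\alpha)>0$ with the following property. For any sequence of tests with level $a$ on $\mathcal P_0$, there are alternatives $y_i=\beta(z_i)x_i+\epsilon_i$ against which the power is at most $a+o(1)$, with $|\beta(z)-\beta(z')|\le\|z-z'\|^\alpha$ and
\[
\sup_z|\beta(z)|\ge c_0\max\{(\log n/n)^{\alpha/(2\alpha+d)},\ n^{-s/d}\}.
\]
In these alternatives the $x_i$ are independent fair signs. The errors are independent of $x$ and of each other, and are either standard Gaussian or sums of a standard Gaussian and a standard Laplace variable.
\end{thm}

A selection rule with family-wise error at most $a$ yields such a test, by rejecting when anything is selected. Hence the exponent in Theorem \ref{thm:local}(iii) is optimal. For $\bar p$ polynomial in $n$, the logarithmic factor is also optimal when $s/d\ge\alpha/(2\alpha+d)$. The two constructions behind Theorem \ref{thm:lower} are classical in form, see D\"umbgen and Spokoiny (2001) and Ritov et al.\ (2014, Section 2.1). The role of smoothness $d/2$ is likewise familiar from semi-parametric estimation (Robins et al., 2009). What is new is that a Bayes factor built only from an outcome model attains these exponents.

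\section{Discussion}

Adjustment bases are usually chosen to approximate the outcome. Theorem \ref{thm:null} shows that worst-case protection against false positives depends instead on whether they approximate the tested covariate's conditional mean. The relevant columns need only be available to the model search. If they matter for the outcome the posterior includes them, and otherwise their omission does little harm.

The results have limitations. The constants, including $\tau=288$, are not optimized, and tuning uses bounds on the covariate distribution. The null hypothesis is conditional independence, so a covariate that changes only the outcome's variance is not covered by the false positive guarantee. The detection rate concerns effects that are linear in the tested covariate. Condition (B1) excludes functional data with covariates repeated within subjects. Finally, \eqref{eq:bf} is a conjugate model average to which standard samplers apply, but we give no guarantee on their running time.

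\section*{Supplementary material}

The remaining sections give all proofs. In Sections \ref{sec:aux}--\ref{sec:pfpower} we divide $y$ and $\theta$ by $\sigma$, so that $\sigma=1$. We put $\rho=(1-1/\tau)/2$, and take $n_0$ large enough that $\ell\ge4/\rho^2$ and $(1-\kappa)^2\le\rho$. In particular $\ell\ge4$.

\section{Proof of Proposition \ref{prop:K}}

For $u\in\cU$ we have $v_l^Tu=v_l^TH_{A_l}u\le|A_l|^{1/2}\|v_l\|$. The remainder $m-\sum_lv_l$ contributes at most its norm times $(N/\ell)^{1/2}$. This gives the upper bound. For the lower bound, if $m\neq Hm$ take $u=(N/\ell)^{1/2}(m-Hm)/\|m-Hm\|$. It lies in $\cU$ because $H_Au=0$ for all $A$. \qed

\section{Auxiliary results for Theorems \ref{thm:null} and \ref{thm:power}}\label{sec:aux}

We use three properties of the weights:
\begin{equation}\label{eq:weights}
w_\emptyset=1,\qquad\sum_\gamma w_\gamma e^{\ell k_\gamma/4}\le4,\qquad w_\gamma\le e^{(c+1)\ell|A|}\,w_{\gamma\cup A}.
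\end{equation}
For the second, models of rank $k$ have at least $k$ columns. Their total weight is therefore at most $n^{-k/2}\sum_{l\ge k}q^{-cl}\le2e^{-\ell k/2}$, and $2\sum_{k\ge0}e^{-\ell k/4}\le4$. For the third, adding one column multiplies the weight by at least $q^{-c-1}(n+1)^{-1/2}\ge e^{-(c+1)\ell}$.

Define
\[
\Psi(u)=\log\sum_\gamma w_\gamma e^{\kappa\|H_\gamma u\|^2/2},\qquad
\Pi_u(\gamma)=w_\gamma e^{\kappa\|H_\gamma u\|^2/2-\Psi(u)}.
\]
Then $\Psi$ is convex and non-negative, and $\log Z(u)=\Psi(u)-\|u\|^2/2$. Also, $\Pi_u$ is the null posterior over models for outcome $u$. The model-averaged residual is
\[
e(u)=\sum_\gamma\Pi_u(\gamma)S_\gamma u=u-\nabla\Psi(u)=-\nabla\log Z(u).
\]
Both $e(u)$ and $\nabla\Psi(u)$ have norm at most $\|u\|$.

The first lemma is the Gaussian linearization used by Hsu et al.\ (2012).

\begin{lemma}\label{lem:sg}
Let $\xi\sim\SG(1)$, let $H$ be an orthogonal projection of rank $k$, and let $a\in[0,1)$. For every vector $h$,
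\[
E\exp\left(h^T\xi+\frac a2\|H\xi\|^2\right)\le\exp\left\{\frac{ak}{2(1-a)}+\frac{\|h-Hh\|^2}2+\frac{\|Hh\|^2}{2(1-a)}\right\}.
\]
\end{lemma}

\begin{proof}
Let $G\sim N(0,I)$ be independent of $\xi$. The left side equals $E\exp\{(h+a^{1/2}HG)^T\xi\}$, which is at most $E\exp(\|h+a^{1/2}HG\|^2/2)$. This Gaussian integral equals
\[
(1-a)^{-k/2}\exp\left\{\frac{\|h-Hh\|^2}2+\frac{\|Hh\|^2}{2(1-a)}\right\}.
\]
Finally, $-\log(1-a)\le a/(1-a)$.
\end{proof}

\begin{lemma}\label{lem:rank}
For all $u$ and $a\in[0,\ell/4]$, $\sum_\gamma\Pi_u(\gamma)e^{ak_\gamma}\le4\exp(2a\|u\|^2/\ell)$.
\end{lemma}

\begin{proof}
Since $\Psi\ge0$, we have $\Pi_u(\gamma)\le w_\gamma e^{\|u\|^2/2}$. The case $a=\ell/4$ follows from \eqref{eq:weights}. Jensen's inequality for the power $4a/\ell$ gives the other cases.
\end{proof}

\begin{lemma}\label{lem:resid}
For all $u$ and all sets $A$ of columns,
\[
\|H_Ae(u)\|\le\{2(c+2)\ell|A|\}^{1/2}+\|u\|/(n+1).
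\]
\end{lemma}

\begin{proof}
Let $d_\gamma=\|H_{\gamma\cup A}u\|^2-\|H_\gamma u\|^2$. Since $H_A=H_AH_{\gamma\cup A}$,
\[
d_\gamma=\|H_{\gamma\cup A}(I-H_\gamma)u\|^2\ge\|H_A(I-H_\gamma)u\|^2.
\]
Each model equals $\gamma\cup A$ for at most $2^{|A|}$ choices of $\gamma$. Hence, by \eqref{eq:weights},
\[
\sum_\gamma\Pi_u(\gamma)e^{\kappa d_\gamma/2}=e^{-\Psi(u)}\sum_\gamma w_\gamma e^{\kappa\|H_{\gamma\cup A}u\|^2/2}\le2^{|A|}e^{(c+1)\ell|A|}.
\]
Jensen's inequality gives $\kappa\sum_\gamma\Pi_u(\gamma)d_\gamma\le2(c+2)\ell|A|$. Since $S_\gamma u=\kappa(I-H_\gamma)u+u/(n+1)$,
\[
\|H_Ae(u)\|\le\kappa\Big\{\sum_\gamma\Pi_u(\gamma)d_\gamma\Big\}^{1/2}+\frac{\|u\|}{n+1},
\]
and the result follows from $\kappa\le1$.
\end{proof}

The next lemma shifts the nuisance term along $m$, as is common in semi-parametric Bayesian theory (Castillo, 2012). Lemma \ref{lem:resid} bounds the cost of the shift uniformly in the outcome.

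\begin{lemma}\label{lem:shift}
On $\cE\cap\{\|y\|^2\le N\}$ the following hold.
\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item $|\log Z(y-\theta x)-\log Z(y-\theta r)|\le C|\theta|(\ell N)^{1/2}K$ for $|\theta|\le1$.
\item $|d\log L(\theta)/d\theta|\le CN$ for $|\theta|\le1$.
\item $\log B\ge\log L(\theta)-\log N-C$ for $|\theta|\le1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every $u$ on the segment from $y-\theta r$ to $y-\theta x$ has $\|u\|\le(1+D)N^{1/2}$. Let $C'=\{2(c+2)\}^{1/2}+1+D$. Lemma \ref{lem:resid} and $\|e(u)\|\le\|u\|$ show that $\pm e(u)/(C'\ell^{1/2})\in\cU$. Thus $|m^Te(u)|\le C'(\ell N)^{1/2}K$, and integrating along the segment gives (i).

The derivative in (ii) is $x^Te(y-\theta x)$, whose absolute value is at most $D(1+D)N$. For (iii), restrict the integral in \eqref{eq:bf} to the interval of length $1/N$ centred at $\theta$. This interval lies in $[-1,1]$, so (ii) applies and the prior density is bounded below.
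\end{proof}

\section{Proof of Theorem \ref{thm:null}}

\subsection{Part (i)}

We show that, for all real $\theta$,
\begin{equation}\label{eq:key}
E\{L(\theta)\mathrm I_\cE\}\le C\exp\left\{C\ell K^2-\frac{\rho N}4\min(\theta^2,1)\right\}.
\end{equation}
Part (i) follows by integrating over the prior. Note that $\Pi_y$ is non-random and that $1/\tau=1-2\rho$.

\emph{Case $\theta^2\le1-\rho$.} Expanding the quadratic forms gives
\[
\frac{Z(y-\theta r)}{Z(y)}=e^{-\theta^2\|r\|^2/2}\sum_\gamma\Pi_y(\gamma)\exp\left(\theta y^TS_\gamma r+\frac{\kappa\theta^2}2\|H_\gamma r\|^2\right).
\]
On $\cE$ the first factor is at most $e^{-\theta^2N/2}$. In each summand use $\kappa\le1$ and apply Lemma \ref{lem:sg} with $a=\theta^2$ and $h=\theta S_\gamma y$. Here $h-H_\gamma h=\theta(I-H_\gamma)y$ and $H_\gamma h=\theta(1-\kappa)H_\gamma y$. Since $(1-\kappa)^2\le\rho\le1-a$, the exponential has expectation at most $\exp\{\theta^2k_\gamma/(2\rho)+\theta^2\|y\|^2/2\}$.

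Lemma \ref{lem:rank}, with $a=\theta^2/(2\rho)\le\ell/4$, now gives
\[
E\left\{\frac{Z(y-\theta r)}{Z(y)}\mathrm I_\cE\right\}\le4\exp\left\{\theta^2N\left(-\frac12+\frac1{2\tau}+\frac1{\rho\ell}\right)\right\}\le4e^{-3\rho\theta^2N/4}.
\]
By Lemma \ref{lem:shift}(i), replacing $r$ with $x$ adds at most
\[
C|\theta|(\ell N)^{1/2}K\le\rho\theta^2N/2+C^2\ell K^2/(2\rho)
\]
to the exponent. This proves \eqref{eq:key} in the first case.

\emph{Case $\theta^2>1-\rho$.} Let $\bar H_\gamma$ be the projection onto the span of $W_\gamma$, $y$ and $m$. It is non-random, has rank at most $k_\gamma+2$, and $S_\gamma\succeq I-\bar H_\gamma$. On $\cE$,
\[
(y-\theta x)^TS_\gamma(y-\theta x)\ge\theta^2\|(I-\bar H_\gamma)r\|^2\ge(1-\rho)(N-\|\bar H_\gamma r\|^2).
\]
Since $y^TS_\gamma y\le(1-2\rho)N$, it follows that
\[
L(\theta)\mathrm I_\cE\le e^{-\rho N/2}\sum_\gamma\Pi_y(\gamma)\exp\{(1-\rho)\|\bar H_\gamma r\|^2/2\}.
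\]
By Lemma \ref{lem:sg}, the last exponential has expectation at most $e^{(k_\gamma+2)/(2\rho)}$. Lemma \ref{lem:rank} then gives
\[
E\{L(\theta)\mathrm I_\cE\}\le4e^{1/\rho}\exp\{-\rho N/2+N/(\rho\ell)\}\le4e^{1/\rho}e^{-\rho N/4},
\]
which completes the proof of \eqref{eq:key}.

\subsection{Part (ii)}

Let $u^*$ maximize $m^Tu$ over the compact set $\cU$, and put $f=(\ell/\tau)^{1/2}u^*/4$. Then $\|f\|^2\le N/(16\tau)$ and
\[
\mu:=m^Tf=(\ell N/\tau)^{1/2}K/4.
\]
The span of $W_\gamma$ is spanned by $k_\gamma$ of its columns, so $\|H_\gamma f\|^2\le\ell k_\gamma/16$. Lemma \ref{lem:sg}, applied to $4\epsilon$ with $a=1/8$, gives $E\exp(\|H_\gamma\epsilon\|^2)\le e^{k_\gamma/14}$. Therefore, by \eqref{eq:weights},
\[
Ee^{\Psi(y)}\le\sum_\gamma w_\gamma E\exp(\|H_\gamma f\|^2+\|H_\gamma\epsilon\|^2)\le4.
\]
Outside an event of probability at most $3e^{-t}$ we thus have
\[
\Psi(y)\le t+\log4,\qquad r^Tf\ge-(2t)^{1/2}\|f\|,\qquad x^T\epsilon\ge-(2t)^{1/2}\|x\|/4.
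\]
On $\cE$, the last two bounds imply $x^Ty\ge\mu-D(tN)^{1/2}$.

Take $\theta=\mu/(D^2N)$. It lies in $[0,1/4]$ on $\cE$, because $\mu\le\|m\|\|f\|$. Using $\Psi(y-\theta x)\ge0$ and $\theta D(tN)^{1/2}\le\theta^2D^2N/4+t$, we obtain
\[
\log L(\theta)\ge\theta x^Ty-\frac{\theta^2D^2N}2-\Psi(y)\ge\frac{\mu^2}{4D^2N}-2t-\log4.
\]
The first term on the right equals $\ell K^2/(64\tau D^2)$. Lemma \ref{lem:shift}(iii) concludes the argument.

\subsection{Part (iii)}

Let $L^\circ$ be the function $L$ computed with outcome $y^\circ$. The posterior density of $\theta$ is proportional to $L^\circ(\theta-\theta_0)N(\theta;0,1)$. We have $L^\circ(0)=1$ and $|\theta_0|\le1$. So on $\cE$, Lemma \ref{lem:shift}(ii) shows that the integral of this expression over $|\theta-\theta_0|\le1/(2N)$ is at least $1/(CN)$. By \eqref{eq:key}, its integral over $|\theta-\theta_0|>\zeta$, multiplied by $\mathrm I_\cE$, has expectation at most $C\exp(C\ell K^2-\rho N\zeta^2/4)$. Dividing gives the result. \qed

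\section{Proof of Theorem \ref{thm:power}}\label{sec:pfpower}

We first bound $\Psi(y)-\Psi(y^\circ)$ from above. Write
\[
e^{\Psi(y)-\Psi(y^\circ)}=\sum_\gamma\Pi_{y^\circ}(\gamma)\exp\left(\kappa\Delta^TH_\gamma y^\circ+\frac\kappa2\|H_\gamma\Delta\|^2\right).
\]
Apply Lemma \ref{lem:sg} to $\Delta/\nu$, with $a=\nu^2\le1/4$ and $h=\nu\kappa H_\gamma y^\circ$. The exponential has expectation at most $\exp(\nu^2k_\gamma+\nu^2N/\tau)$. By Lemma \ref{lem:rank} and $\ell\ge4$, the sum has expectation at most $4\exp\{3\nu^2N/(2\tau)\}$.

Let $g=\nabla\Psi(y^\circ)$. Both $g$ and $e(y^\circ)$ are non-random, with norm at most $(N/\tau)^{1/2}$. Hence, outside an event of probability at most $4e^{-t}$,
\begin{gather*}
\Psi(y)-\Psi(y^\circ)\le\frac{3\nu^2N}{2\tau}+t+\log4,\\
|r^Te(y^\circ)|\le(2tN/\tau)^{1/2},\qquad g^T\Delta\ge-\nu(2tN/\tau)^{1/2}.
\end{gather*}

Let $\theta=\pm\delta$ have the sign of $r^T\Delta$. Convexity gives $\Psi(y-\theta r)\ge\Psi(y^\circ)+g^T(\Delta-\theta r)$. On the event in the statement, it follows that
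\begin{align*}
\log\frac{Z(y-\theta r)}{Z(y)}&=\theta r^Ty-\frac{\theta^2\|r\|^2}2+\Psi(y-\theta r)-\Psi(y)\\
&\ge\theta r^T\Delta-\frac{\theta^2\|r\|^2}2+\theta r^Te(y^\circ)+g^T\Delta-\{\Psi(y)-\Psi(y^\circ)\}\\
&\ge\frac{\delta^2N}2-\frac{2(\delta+\nu)^2N}\tau-2t-\log4.
\end{align*}
The last step uses $(\delta+\nu)(2tN/\tau)^{1/2}\le(\delta+\nu)^2N/(2\tau)+t$. By Lemma \ref{lem:shift}(i), replacing $r$ with $x$ on the left costs at most $\delta^2N/4+C\ell K^2$. Lemma \ref{lem:shift}(iii) finishes the proof. \qed

\section{Proof of Theorem \ref{thm:local}}

Fix $(j,R)$. Let $r$, $m$ and $\phi_k$ be the vectors with entries $x_{ij}-m_{ij}$, $m_{ij}$ and $\phi_{jk}(x_{i,-j})$ for $i\in R$, and zero elsewhere. Write $N=N_R$, and note that $192\ell\le N\le n$.

\subsection{The design event}

Given the other covariates, the $r_i$, $i\in R$, are independent and $\SG(1)$, with $Er_i^2\ge v$ and $Er_i^4\le16$. Hence $Ee^{-\lambda r_i^2}\le\exp(-\lambda v+8\lambda^2)$ for $\lambda>0$. Markov's inequality with $\lambda=v/32$ gives $\pr(\|r\|^2<N)\le\exp(-v^2n_R/128)$.

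Lemma \ref{lem:sg} gives $E\exp(\|r\|^2/4)\le e^{n_R/2}$, so $\pr(\|r\|^2>6n_R)\le e^{-n_R}$. By (B2), $\pr(\|\phi_k\|^2>2M^2n_R)\le2^{n_R}e^{-2n_R}\le e^{-n_R}$. Each of these probabilities is at most $e^{-3\ell}$.

Let $\Omega$ be the event that, for all $(j,R)$, we have $N\le\|r\|^2\le6n_R$ and
\begin{equation}\label{eq:features}
\max_k\|\phi_k\|^2\le2M^2n_R.
\end{equation}
Then $\pr(\Omega^c)\le q(\bar p+2)e^{-3\ell}\le3e^{-\ell}$. Under \eqref{eq:features}, $\|m\|\le M^2(2n_R)^{1/2}$. Thus $\Omega$ implies $\cE$ for every pair, with $D$ depending only on $(v,M)$.

\subsection{The confounding index}

We show that \eqref{eq:features} implies
\begin{equation}\label{eq:Kbound}
K\le C\Lambda_R.
\end{equation}
For $0\le l\le l_R$, define $a_k^{(l)}$ on each subcube $l$ generations below $R$ as the Taylor polynomial of $a_{jk}$ of degree $\lceil s\rceil-1$ at the subcube's centre. Put $a_k^{(-1)}=0$. On $R$,
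\[
|a_{jk}-a_k^{(l)}|\le C\|a_{jk}\|_s(h_R2^{-l})^s\qquad(l\ge0).
\]
Let $v_{kl}$ be the entry-wise product of $\phi_k$ with the values of $a_k^{(l)}-a_k^{(l-1)}$. Since $\lceil s\rceil-1\le\lfloor d/2\rfloor$ and $l_R\le J$, this vector lies in the span of at most $C2^{ld}$ adjustment columns. By \eqref{eq:features},
\[
\|v_{k0}\|\le CN^{1/2}\|a_{jk}\|_s,\qquad\|v_{kl}\|\le CN^{1/2}\|a_{jk}\|_s(h_R2^{-l})^s\quad(l\ge1).
\]
Also, $\|m-\sum_{k,l}v_{kl}\|\le CN^{1/2}(h_R2^{-l_R})^s$. Proposition \ref{prop:K} and (B2) give
\[
K\le C\Big\{1+h_R^s\sum_{l=1}^{l_R}2^{l(d/2-s)}+(N/\ell)^{1/2}(h_R2^{-l_R})^s\Big\}.
\]
Since $(N/\ell)^{1/2}\le2^{(l_R+1)d/2}$, this proves \eqref{eq:Kbound}.

\subsection{Part (i)}

Let $(j,R)\in\mathcal N$, and condition on $(y_i,x_{i,-j})_{i\in R}$. This fixes $W$, $m$, $y_R$, $\sigma_R$ and whether \eqref{eq:features} holds. By $\mathcal H_{jR}$ and (B1), conditionally $r\sim\SG(1)$. By construction, $\|y_R\|^2\le\sigma_R^2N/\tau$. Theorem \ref{thm:null}(i) and \eqref{eq:Kbound} give
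\[
E(\pi_{jR}\mathrm I_\Omega)\le C\exp(C\ell\Lambda_R^2-T_R)\le e^{-2\ell}
\]
for $C_1$ large enough. Summing over at most $q$ pairs and adding $\pr(\Omega^c)$ gives the bound $4e^{-\ell}$. The family-wise error bound follows from Markov's inequality.

\subsection{Part (ii)}

Let $(j,R)$ be detectable, and condition on $(\tilde y_i,x_{i,-j})_{i\in R}$. Then $y_R=y^\circ+\Delta$, where $y_i^\circ=\tilde y_i+\beta_j(z_i)m_i$ and $\Delta_i=\beta_j(z_i)r_i$ for $i\in R$. Conditionally, $y^\circ$ is fixed, $r\sim\SG(1)$ and $\Delta\sim\SG(4\delta^2)$. Further, $|r^T\Delta|\ge\delta\|r\|^2$ and $\|\Delta\|\ge\delta\|r\|$.

Take $t=2\ell$. Outside an event of probability at most $e^{-t}$,
\[
2\Delta^Ty^\circ\ge-4\delta(2t)^{1/2}\|y^\circ\|\ge-\|y^\circ\|^2/2-16\delta^2t.
\]
Since $N\ge32t$, on $\Omega$ this gives
\[
\sigma_R^2N/288\ge\|y_R\|^2\ge\|y^\circ\|^2/2+\delta^2N/2.
\]
Hence the value $\sigma=\sigma_R$ satisfies
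\begin{equation}\label{eq:admissible}
\|y^\circ\|^2\le\sigma^2N/144,\qquad\delta\le\sigma/12.
\end{equation}

The variance $\sigma_R^2$ now depends on $r$. However, if $\|y_R\|^2\le M^2n_R$ then it lies in the fixed finite set of values $288\cdot2^k$ with $1\le2^k\le\max(1,4M^2/v)$. Apply Theorem \ref{thm:power}, with $\nu=2\delta$ and $144$ in place of $\tau$, to each value in this set that satisfies \eqref{eq:admissible}. Outside an event of probability at most $Ce^{-2\ell}$, we obtain on $\Omega\cap\{\|y_R\|^2\le M^2n_R\}$ that
\[
\log B_{jR}\ge\frac{N\delta^2}{8\sigma_R^2}-C\ell\Lambda_R^2\ge\frac{C_2^2T_R}{C}-CT_R.
\]
For $C_2$ large enough this exceeds $T_R+\ell$, so $\pi_{jR}\ge1-e^{-\ell}$. A union bound over at most $q$ pairs completes the proof.

\subsection{Part (iii)}

We have $h\ge2^{-J}$ and $n_R/\ell\ge(n/\ell)^{2\alpha/(2\alpha+d)}/C\to\infty$. Thus $R\in\cR$ for large $n$, and $(\ell/n_R)^{1/2}\le C\varepsilon_n$.

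If $s\ge d/2$, then $\Lambda_R\le1+h^{d/2}\{1+\log_2(n/\ell)\}\le C$. If $s<d/2$, then $\Lambda_R\le1+Ch^s(n_R/\ell)^{1/2-s/d}$, so
\[
\Lambda_R(\ell/n_R)^{1/2}\le(\ell/n_R)^{1/2}+Ch^s(\ell/n_R)^{s/d}\le C\varepsilon_n+C(\ell/n)^{s/d}.
\]
In both cases $(T_R/n_R)^{1/2}\le C\varepsilon_n$.

The oscillation of $\beta_j$ on $R$ is at most $Md^{1/2}h^\alpha\le Md^{1/2}\varepsilon_n$. For $C_3$ large enough this is at most $|\beta_j(z)|/3$, and the pair is detectable with $\delta=2|\beta_j(z)|/3$. \qed

\section{Proof of Theorem \ref{thm:lower}}

Fix a smooth function $\psi$ with compact support in $(-1/2,1/2)^d$, such that $0\le\psi\le1$ and $\psi(0)=1$. We construct an alternative for each term in the maximum.

\subsection{The term $n^{-s/d}$}

Let $\beta=c_1n^{-s/d}$ be constant. Let the $x_i$ be fair signs, and put $u_i=\beta x_i+\xi_i$ and $y_i=u_i+\epsilon_i$. Here $\xi_i$ has density $e^{-|t|}/2$, $\epsilon_i$ is standard Gaussian, and all the $x_i,\xi_i,\epsilon_i$ are independent. This is an alternative of the stated form.

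Given $u=(u_1,\ldots,u_n)$, the $x_i$ are independent of each other and of the $\epsilon_i$, with means
\[
\mu_i=\tanh\{(|u_i+\beta|-|u_i-\beta|)/2\}\in[-\beta,\beta].
\]
Define $m(z)=\sum_i\mu_i\psi\{n^{1/d}(z-z_i)\}$ and $f(z)=\sum_iu_i\psi\{n^{1/d}(z-z_i)\}$. The summands have disjoint supports. Therefore $m(z_i)=\mu_i$, $f(z_i)=u_i$, $|m|\le\beta$ and $\|m\|_s\le C\beta n^{s/d}$.

For $c_1$ small enough, the law of the data given $u$ thus belongs to $\mathcal P_0$. The alternative is a mixture of members of $\mathcal P_0$, so the power against it is at most $a$.

\subsection{The term $(\log n/n)^{\alpha/(2\alpha+d)}$}

Let $1/h=\lceil(n/\log n)^{1/(2\alpha+d)}\rceil$. Split the domain into $G=h^{-d}$ cubes with centres $\bar z_k$, and put $\beta_k(z)=c_2h^\alpha\psi\{(z-\bar z_k)/h\}$. For $c_2$ small enough and $n$ large, each $\beta_k$ satisfies the H\"older condition, and
\[
b_k:=\sum_i\beta_k(z_i)^2\le Cc_2^2nh^{2\alpha+d}\le\tfrac12\log G.
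\]
Take fair signs and Gaussian errors. Under $\beta_k$, the products $x_iy_i$ are independent $N\{\beta_k(z_i),1\}$ variables and are independent of $x$. The case $\beta=0$ belongs to $\mathcal P_0$.

The $\beta_k$ have disjoint supports. Hence the chi-square divergence of the uniform mixture of these $G$ alternatives from the null is
\[
G^{-2}\sum_k(e^{b_k}-1)\le G^{-1/2}\to0.
\]
The average power is therefore at most $a+o(1)$, and so is the power against at least one $\beta_k$. Since $\sup_z\beta_k(z)=c_2h^\alpha$, the theorem follows. \qed

\section*{References}

\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=2pt}
\item Bickel, P. J. and Kleijn, B. J. K. (2012). The semiparametric Bernstein--von Mises theorem. \emph{Annals of Statistics} 40.
\item Cand\`es, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: `model-X' knockoffs for high dimensional controlled variable selection. \emph{Journal of the Royal Statistical Society B} 80.
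\item Castillo, I. (2012). A semiparametric Bernstein--von Mises theorem for Gaussian process priors. \emph{Probability Theory and Related Fields} 152.
\item Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. \emph{Annals of Statistics} 43.
\item D\"umbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. \emph{Annals of Statistics} 29.
\item Gr\"unwald, P., Henzi, A. and Lardy, T. (2024). Anytime-valid tests of conditional independence under model-X. \emph{Journal of the American Statistical Association} 119. arXiv:2209.12637.
\item Gr\"unwald, P. and van Ommen, T. (2017). Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it. \emph{Bayesian Analysis} 12.
\item Hahn, P. R., Carvalho, C. M., Puelz, D. and He, J. (2018). Regularization and confounding in linear regression for treatment effect estimation. \emph{Bayesian Analysis} 13.
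\item Hsu, D., Kakade, S. M. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electronic Communications in Probability} 17.
\item Huang, K., Peng, X., Sang, H. and Lu, L. (2026). Consistent Bayesian local spatial feature selection with application to spatial multimodal omics. arXiv:2605.30658.
\item Leung, G. and Barron, A. R. (2006). Information theory and mixing least-squares regressions. \emph{IEEE Transactions on Information Theory} 52.
\item Ray, K. and van der Vaart, A. (2020). Semiparametric Bayesian causal inference. \emph{Annals of Statistics} 48.
\item Ritov, Y., Bickel, P. J., Gamst, A. C. and Kleijn, B. J. K. (2014). The Bayesian analysis of complex, high-dimensional models: can it be CODA? \emph{Statistical Science} 29, 619--639.
\item Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine} 16.
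\item Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics} 3.
\item Rossell, D. (2022). Concentration of posterior model probabilities and normalized $L_0$ criteria. \emph{Bayesian Analysis} 17.
\item Rossell, D., Seung, A. K., Saez, I. and Guindani, M. (2024). Semi-parametric local variable selection under misspecification. arXiv:2401.10235.
\item Shah, R. D. and B\"uhlmann, P. (2023). Double-estimation-friendly inference for high-dimensional misspecified models. \emph{Statistical Science} 38. arXiv:1909.10828.
\item Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Annals of Statistics} 48.
\item Walker, C. D. (2023). Parametrization, prior independence, and the semiparametric Bernstein--von Mises theorem for the partially linear model. arXiv:2306.03816.
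\end{list}

\end{document}
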